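# The Doubly Exponential Price of Aliasing: Learning Statistics of Rotation-Invariant, Band-Limited Images From Noisy Mosaics

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models have recently been trained on noisy measurements from one incomplete operator, such as a Bayer filter, with rotation invariance standing in for the missing pixels. We study how much data this requires. The images are rotation-invariant in law, have bandwidth $\Omega$ and sub-Gaussian values, and are observed in Gaussian noise on an infinite unit square lattice. Neither low dimension nor injectivity is assumed. We first show that, at every bandwidth, each $k$-point correlation of the clean image has an exactly unbiased estimator of finite variance. The supervised loss of any polynomial patch denoiser therefore has an unbiased self-supervised version at every noise level. We then bound the cost from both sides, in the worst case over priors and point configurations. For fixed $k\ge2$, large $\Omega$ and a large number $N$ of mosaics, the minimax mean squared error is $\exp(\Theta(\Omega^{2k}))/N$. For fixed $\Omega$, the factor multiplying $1/N$ is at most $k^{O(k)}$ below the Nyquist frequency, and doubly exponential in $k$ at every bandwidth above it. We also derive bounds for learning posterior samplers on patches. For priors that are translation-invariant as well, the unbiased estimators extend to every mask of positive density.

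## 1 Introduction

An imaging device seldom records the image that its user wants. A colour sensor, for example, keeps one noisy channel per pixel. Restoring the rest requires a prior, and when clean images are unavailable that prior must be learned from the output of the sensor itself.

Levac et al. (2025) train diffusion posterior samplers in this situation. They handle noise through normalization equivariance and missing pixels through geometric invariance. For demosaicing, they use one Bayer filter and the group of all rotations. Their sampler is justified when the operator is injective on the support of the prior. They also observe errors of order $N^{-1/2}$ with $N$ training images, but only for denoising and without proof. This leaves open whether a symmetry can replace the missing pixels at an affordable statistical cost.

We study this question for the $k$-point correlations of a band-limited image. These are the quantities on which the supervised loss of a polynomial denoiser depends, and a correct posterior sampler must reproduce them. Let $\mathcal R_N$ be the worst-case minimax mean squared error for estimating one of them. The priors are rotation-invariant and sub-Gaussian with bandwidth $\Omega$, and the sensor is an infinite unit lattice with Gaussian noise, so the Nyquist frequency is $\pi$. For $k\ge2$ we obtain the following bounds, where $\lambda>1$.

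| Training data | $N\mathcal R_N$ for large $N$ |
|---|---|
| Clean images | at most $3\,k!$ |
| Mosaics, $\Omega<\pi$ | at most $(C_\Omega k)^k$ |
| Mosaics, fixed $\Omega>\pi$, large $k$ | between $\exp(\lambda^k)$ and $\exp((Ck^4\Omega)^{2k})$ |
| Mosaics, fixed $k$, large $\Omega$ | $\exp(\Theta(\Omega^{2k}))$ |

Rotation invariance thus restores the supervised dependence on $N$, however coarse the sensor. The constant is far from the supervised one. If $q=\Omega^2/4\pi$ is the number of degrees of freedom per sample, statistics of order $k$ cost a factor $\exp(\Theta(q^k))$. Any aliasing at all makes the cost doubly exponential in $k$. The lower bounds apply to every algorithm, and they persist when the energy of the image is independent of its shape, which is the independence hypothesis that Levac et al. use to justify normalization equivariance.

## 2 Related Work

**Self-Supervised Generative Models.** Bora et al. (2018) and Daras et al. (2023) learn distributions from incomplete data by varying the operator. Equivariant imaging (Chen et al., 2021; 2022) generates such a family from one operator and a symmetry. Daras et al. (2024) and Lu et al. (2025) study the statistical cost of noise alone. We remove the effect of noise by multiplying distinct pixels, as in Batson & Royer (2019).

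**Model Identification.** Tachella et al. (2023) identify low-dimensional signal sets that are invariant under a cyclic group, for almost every operator with enough rows. Their conditions do not certify a given mosaic, and they explicitly leave sample complexity aside. Scanvic et al. (2023) show that rigid motions cannot restore frequencies erased by a low-pass filter. A mosaic folds frequencies onto each other, so that obstruction does not apply to it. Invariant moments are also central to tomography with unknown orientations (Kam, 1980; Balanov et al., 2026).

**Sampling Below the Nyquist Rate.** Shapiro & Silverman (1960) avoid aliasing of power spectra by sampling at random times. Ruderman & Bialek (1992) recover aliased frequencies using a known prior. The closest mathematical precedent we know is in work on the Steinhaus problem (Beck, 1989; Kolountzakis, 1996): the circles through lattice points are too dense to be zeros of a nonzero band-limited function. This gives uniqueness for $k=1$. We prove stability for every $k$ and estimate its constant. Our proof uses the idea of Yomdin (2011) that a polynomial is controlled by any discrete set too large to lie near a hypersurface.

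## 3 Rotation Invariant Demosaicing

An image is a random continuous function $x:\mathbb R^2\to\mathbb R$. Let $T_\theta$ be rotation by $\theta$ about the origin, and let $\hat f(\xi)=\int f(u)e^{-i\xi\cdot u}du$. The class $\mathcal P(\Omega)$ consists of the priors satisfying:

- **(A1)** $x\circ T_\theta$ has the same law as $x$ for all $\theta$.
- **(A2)** Almost surely, the spectrum of $x$ lies in $\{|\xi|\le\Omega\}$.
- **(A3)** $\mathbb E\exp(x(u)^2)\le3$ for all $u$.

Let $\Lambda$ be a translate of $\mathbb Z^2$ and let $0<\sigma\le1$. A *mosaic* is
$$y_s=x(s)+\sigma\eta_s,\qquad s\in\Lambda,$$
with independent standard Gaussian $\eta_s$. We observe $N$ independent mosaics. For $z=(z_1,\dots,z_k)\in(\mathbb R^2)^k$, define
$$F_p(z)=\mathbb E_p\prod_{j=1}^kx(z_j),\qquad \mathcal R_N(z)=\inf_{\hat F}\sup_{p\in\mathcal P(\Omega)}\mathbb E_p\big(\hat F-F_p(z)\big)^2,\qquad \mathcal R_N=\sup_z\mathcal R_N(z).$$
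With clean images, (A3) shows that the sample mean has risk at most $3k!/N$. Positive constants $c,C$ may change from line to line, and are absolute unless a dependence is indicated.

**Theorem 3.1.** *Let $k\ge2$ and $N\ge1$.*

*(i) For every $\Omega\ge1$, unbiased estimators give*
$$\mathcal R_N\le\exp\big((Ck^4\Omega)^{2k}\big)/N .$$

*(ii) If $\Omega<\pi$, then $\mathcal R_N\le(C_\Omega k)^k/N$.*

*(iii) If $\Omega>\pi$, there are $\lambda>1$, $C_1$ and $k_0$, depending on $\Omega$ and $\sigma$, such that for $k\ge k_0$,*
$$\mathcal R_N\ge\min\big\{e^{-C_1k^2},\ \exp(\lambda^k)/N\big\}.$$

*(iv) There is $\Omega_0$, depending only on $\sigma$, such that for $\Omega\ge\Omega_0$,*
$$\mathcal R_N\ge\min\big\{\Omega^{-Ck^2},\ \exp\big((c\Omega)^{2k}\big)/N\big\}.$$

*(v) For fixed $k,\sigma$ and all large $\Omega$, there are points $z_1,\dots,z_k$ in the unit disc with*
$$\liminf_{N\to\infty}N\mathcal R_N(z)\ge\exp\big(c_k\Omega^{2k}(\log\Omega)^{1-2k}\big).$$

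Part (v) shows that nearly the full cost is already present at the scale of one pixel. We prove the upper bounds here and the lower bounds in Section 4.

**A Sampling Inequality.** Put $d=2k$, and let $T_\theta$ act on $\mathbb R^d$ by rotating all $k$ points together. Let $\mathcal B_k(\Omega)$ be the space of bounded continuous rotation-invariant real functions on $\mathbb R^d$ with spectrum in $\{\max_j|\xi_j|\le\Omega\}$. By (A1)–(A3) and Fubini's theorem, $F_p\in\mathcal B_k(\Omega)$.

**Theorem 3.2.** *Let $k\ge2$, $\Omega\ge1$ and $b\in\mathbb R^d$. Let $S$ be the set of $s\in b+\mathbb Z^d$ whose $k$ planar components are distinct. Then every $F\in\mathcal B_k(\Omega)$ satisfies*
$$\|F\|_\infty\le\Gamma\sup_{s\in S}|F(s)|,\qquad\Gamma=\exp\big((Ck^4\Omega)^{2k}\big).\tag{1}$$
*Moreover, for each $z$ there are weights $(a_s)_{s\in S}$ with $\sum_s|a_s|\le2\Gamma$ such that*
$$F(z)=\sum_{s\in S}a_sF(s)\qquad\text{for all }F\in\mathcal B_k(\Omega).\tag{2}$$

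The first step shows that the circles through the points of $S$ come close to much of $\mathbb R^d$.

**Lemma 3.3.** *Let $k\ge2$, $0<\delta\le1$ and $R\ge(C_0d^{3/2})^d\delta^{1-d}$, where $C_0$ is a large absolute constant. At least half of every ball of radius $R$ in $\mathbb R^d$ lies within $\delta$ of $\bigcup_\theta T_\theta S$.*

*Proof.* The Jackson kernel is a $1$-periodic trigonometric polynomial $J\ge0$ of degree at most $M$, with mean one and $\int_0^1J(t)\sin^2(\pi t)\,dt\le C/M^2$. In the real coordinates $w^1,\dots,w^d$, set
$$f(w)=\Big(1-\frac1{4\delta^2}\sum_{i=1}^d\sin^2(\pi w^i)\Big)\prod_{i=1}^dJ(w^i)=\sum_{m\in\mathbb Z^d}f_me^{2\pi im\cdot w}.$$
Since $|\sin\pi t|\ge2\operatorname{dist}(t,\mathbb Z)$, this function is positive only within $\delta$ of $\mathbb Z^d$. Taking $M=\lceil C\sqrt d/\delta\rceil$ gives $f_0\ge1/2$ and $|f_m|\le2$. All frequencies satisfy $|m|\le L:=(M+1)\sqrt d\le Cd/\delta$. For large $C_0$ we have $R\ge L^{d-1}\ge L^3$.

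Let $g(w)=\frac1{2\pi}\int_0^{2\pi}f(T_{-\theta}w-b)\,d\theta$. The uniform density on the ball $B(z,R)$ is at most $2d^{d/2}$ times the density of $\mathcal N(z,R^2I)$. Expanding the square and using the Gaussian characteristic function,
$$\operatorname*{avg}_{B(z,R)}|g-f_0|^2\le8d^{d/2}\sum_{0<|m|,|m'|\le L}\frac1{2\pi}\int_0^{2\pi}e^{-2\pi^2R^2|m'-T_\theta m|^2}d\theta.\tag{3}$$
Identify $\mathbb Z^d$ with $\mathbb Z[i]^k$, so that $T_\theta$ is multiplication by $e^{i\theta}$. There are two kinds of pairs in the sum.

Suppose first that $m'$ is not a rotation of $m$. The matrices $(m_j\bar m_l)$ and $(m'_j\bar m'_l)$ then differ, and their entries are Gaussian integers. The first matrix is unchanged by rotation, so $1\le2L|m'-T_\theta m|$ for every $\theta$. These pairs contribute at most
$$(3L)^{2d}e^{-R^2/L^2}\le9^dR^3e^{-R^{4/3}}\le6\cdot9^d/R .$$

Suppose next that $m'$ is a rotation of $m$. Since $|e^{it}-1|\ge2|t|/\pi$ for $|t|\le\pi$, the corresponding term is at most $1/(R|m|)$. Write $m=h\nu$, where $h\in\mathbb Z[i]$ and the coordinates of $\nu$ have no common nonunit factor. Bézout's identity forces $m'=h'\nu$ with $h'\in\mathbb Z[i]$ and $|h'|=|h|$. There are at most $6|h|$ such $h'$. Counting points by their maximum norm gives $\sum_{0<|\nu|\le t}|\nu|^{-1}\le2d(3t)^{d-1}$. These pairs therefore contribute at most
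$$\frac6R\sum_{h\ne0}\ \sum_{0<|\nu|\le L/|h|}\frac1{|\nu|}\le\frac{12d(3L)^{d-1}}R\sum_{h\ne0}|h|^{-3},$$
and the last series converges.

Hence (3) is at most $(Cd^{3/2})^d\delta^{1-d}/R$. For large $C_0$, Chebyshev's inequality gives $g>0$ on three quarters of the ball. Each such point $w$ lies within $\delta$ of a rotation of some $s\in b+\mathbb Z^d$. If $s\notin S$, then $|w_j-w_l|\le2\delta$ for some $j\ne l$. These points lie in at most $k^2$ slabs of width $4\delta$, which occupy a fraction at most $4k^2\delta\sqrt d/R\le1/4$ of the ball. ∎

The second step uses two published facts about a nonzero real polynomial $P$ of degree at most $D$ on $\mathbb R^d$.

- **Tube bound** (Basu & Lerario, 2023). The fraction of a ball of radius $R$ lying within $\delta$ of $\{P=0\}$ is at most $(16dD\delta/R)\big(1+(4D+1)\delta/R\big)^{d-1}$.
- **Remez inequality** (Brudnyi & Ganzburg, 1973). If $U$ is a subset of positive measure of a convex body $B$, then $\sup_B|P|\le(4d|B|/|U|)^D\sup_U|P|$.

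**Lemma 3.4.** *Let $F:\mathbb R^d\to\mathbb R$ be bounded and continuous, with spectrum in $\{|\xi|\le\tau\}$. Suppose $\tau,R\ge1$ and $K\ge100d$, and put $\delta=1/(600dK\tau)$ and $D=\lceil2K\tau R\rceil$. If at least half of $B(z,R)$ lies within $\delta$ of a set $E$, then*
$$|F(z)|\le(16d)^D\sup_{E\cap B(z,2R)}|F|+(16de/K)^D\|F\|_\infty.\tag{4}$$

*Proof.* For $|w|\le2R$, the function $t\mapsto F(z+tw)$ is entire and, by Bernstein's inequality, bounded by $e^D\|F\|_\infty$ on $|t|=K$. Cauchy's estimates show that the Taylor polynomial $P$ of degree $D$ at $z$ satisfies $|F-P|\le(e/K)^D\|F\|_\infty$ on $B(z,2R)$.

Let $\epsilon=\sup_{E\cap B(z,2R)}|P|$. As $F(z)=P(z)$, it suffices to prove $|P(z)|\le(16d)^D\epsilon$, and we may assume that $P$ is nonconstant. Consider a point of $B(z,R)$ within $\delta$ of $E$. By the intermediate value theorem, it either satisfies $|P|\le\epsilon$ or lies within $\delta$ of $\{P^2=\epsilon^2\}$. Since $D\delta/R\le1/(200d)$, the tube bound for degree $2D$ limits the second case to a fraction $0.16\,e^{0.045}<1/4$ of the ball. Thus $|P|\le\epsilon$ on a quarter of the ball, and the Remez inequality finishes the proof. ∎

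*Proof of Theorem 3.2.* Take $\tau=\Omega\sqrt k$, $K=100d$, $E=\bigcup_\theta T_\theta S$ and $R=(C_0d^{3/2})^d\delta^{1-d}$. By Lemma 3.3, (4) holds at every $z$. Its last coefficient is below $1/2$, and $\sup_E|F|=\sup_S|F|$ by invariance. Taking the supremum over $z$ gives $\|F\|_\infty\le2(16d)^D\sup_S|F|$. Since $D\le R/\delta\le(Cd^4\Omega)^d$, this proves (1).

The space $\mathcal B_k(\Omega)$ is weak-* closed in $L^\infty$, so it is the dual of a quotient $Q$ of $L^1$. Each point evaluation $\mathrm{ev}_z$ is integration against a Schwartz function, and so is an element of $Q$ of norm at most one. The map $a\mapsto\sum_sa_s\mathrm{ev}_s$ from $\ell^1(S)$ to $Q$ has adjoint $F\mapsto F|_S$. When the adjoint of a bounded operator between Banach spaces is bounded below by $1/\Gamma$, the image of the open ball of radius $\Gamma$ contains the open unit ball (Rudin, 1991, Theorem 4.13). Applying this to $\mathrm{ev}_z/2$ gives (2). ∎

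*Proof of Theorem 3.1(i) and (ii).* Choose $b$ with $b+\mathbb Z^d=\Lambda^k$, and set
$$U_z(y)=\sum_{s\in S}a_s\,y_{s_1}\cdots y_{s_k}.\tag{5}$$
The pixels in each product are distinct, so its mean is $F_p(s)$. Its second moment is at most $(Ck)^k$, by (A3) and Hölder's inequality. The series therefore converges in $L^2$, with mean $F_p(z)$ and second moment at most $4\Gamma^2(Ck)^k$. Averaging over the $N$ mosaics proves (i).

If $\Omega<\pi$, choose a real Schwartz function $\psi$ with $\hat\psi=1$ near $\{|\xi|\le\Omega\}$ and $\hat\psi$ supported in $(-\pi,\pi)^2$. The classical sampling formula
$$F_p(z)=\sum_{s\in\Lambda^k}F_p(s)\prod_j\psi(z_j-s_j)$$
has weights of $\ell^1$ norm at most $C_\Omega^k$. If a pixel occurs $\alpha$ times in a product, replace $y_s^\alpha$ by
$$h_\alpha(y_s)=\mathbb E_{\eta'}(y_s+i\sigma\eta')^\alpha,\qquad\eta'\sim\mathcal N(0,1).\tag{6}$$
This Hermite polynomial has conditional mean $x(s)^\alpha$. The products still have second moment at most $(Ck)^k$, which proves (ii). ∎

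**Self-Supervised Losses.** Let $\mathbf x$ be a patch, meaning the vector of values of $x$ at finitely many points. For a polynomial map $\mathrm D$, any matrix $\mathbf A$ and any $\sigma'\ge0$, the supervised loss
$$\mathbb E\|\mathrm D(\mathbf A\mathbf x+\sigma'\boldsymbol\eta)-\mathbf x\|^2$$
is a constant plus a finite linear combination of correlations. Replacing each by (5) gives an exactly unbiased loss of finite variance. For the mean, regard it as an element of $\mathcal B_2(\Omega)$ that ignores its second argument, and use $\sum_sa_sy_{s_1}$. This covers both the missing pixels and noise levels below $\sigma$.

The estimator (5) does not use the noise law. It remains unbiased with finite variance if, given $x$, the errors are independent and centred, and their unconditional moments of order $2k$ are uniformly bounded.

**Colour and Finite Sensors.** Take the period of a Bayer filter as the unit of length. Each colour is then observed on at least one translate of $\mathbb Z^2$. Since $b$ is arbitrary in Theorem 3.2, the upper bounds hold for all correlations within and between channels. Red is observed on exactly one translate, so the lower bounds follow by setting the other channels to zero.

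A sensor of radius $O(\log N)$ loses little. For fixed $z,K$ and large $R$, (4) involves only the finitely many $s\in S$ with $|s|\le|z|+2R$. By the Hahn–Banach theorem, there are weights on those points with $\ell^1$ norm at most $(16d)^D$ and bias at most $(16de/K)^D\|F_p\|_\infty$. Choosing $(K/e)^D\asymp\sqrt N$ gives risk $O(N^{-1+\epsilon})$, where $\epsilon=\log(16d)/\log(K/e)$ can be made arbitrarily small.

**Posterior Sampling.** The sampling inequality also gives a guarantee that needs no injectivity.

**Corollary 3.5.** *Let $\Omega\ge1$ and $p\in\mathcal P(\Omega)$, with $|x|\le1$ almost surely. Fix a patch $\mathbf x$ of $n\ge2$ points, a matrix $\mathbf A$ and $\sigma_{\min}>0$. From $N$ mosaics one can construct a patch prior $\hat p$ such that the posteriors of $\mathbf x+\sigma_{\min}\boldsymbol\eta'$ given $\mathbf A\mathbf x+\sigma\boldsymbol\eta$, under $p$ and $\hat p$, have mean total variation distance at most*
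$$C\exp\big(-c(\log N)^{1/(2n)}\big).$$
*Here $\boldsymbol\eta,\boldsymbol\eta'$ are independent standard Gaussian vectors, and $c,C$ depend only on $n,\Omega,\mathbf A,\sigma,\sigma_{\min}$.*

*Proof.* For a multi-index $\alpha$ with $|\alpha|\le\ell$, the function $z\mapsto\mathbb E\prod_jx(z_j)^{\alpha_j}$ belongs to $\mathcal B_n(\ell\Omega)$. By (2) and (6), it can be estimated with risk at most $\exp(C\ell^{2n})/N$. Take $\ell=\lfloor c(\log N)^{1/(2n)}\rfloor$. Let $\hat p$ be a law on $[-1,1]^n$ whose moments up to order $\ell$ are closest to these estimates in maximum norm. For small $c$ and large $N$, its largest error $\Delta$ among those moments satisfies $\mathbb E\Delta\le N^{-1/4}$.

After rescaling, the pair $(\mathbf A\mathbf x+\sigma\boldsymbol\eta,\ \mathbf x+\sigma_{\min}\boldsymbol\eta')$ equals $\mathbf B\mathbf x$ plus standard Gaussian noise, for a fixed matrix $\mathbf B$. Let $g,\hat g$ be its densities under $p,\hat p$, and let $\gamma$ be the standard Gaussian density. Then
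$$\|g-\hat g\|_1^2\le\int\frac{(g-\hat g)^2}\gamma=\sum_{j\ge0}\frac{\|\mathbb E_p(\mathbf B\mathbf x)^{\otimes j}-\mathbb E_{\hat p}(\mathbf B\mathbf x)^{\otimes j}\|^2}{j!}\le C\Delta^2+4\sum_{j>\ell}\frac{(n\|\mathbf B\|^2)^j}{j!}.$$
The last sum is at most $Ce^{-2\ell}$. The mean total variation distance between conditional laws is at most twice that between the joint laws. ∎

**Understanding the Exponent.** The following count gives some intuition. Within radius $R$, an invariant function has about $(\Omega R)^{2k-1}$ degrees of freedom, while the sensor supplies about $R^{2k}$ values. Observations overtake unknowns only at $R\approx\Omega^{2k-1}$. Over that distance a band-limited function can decay by a factor $e^{-c\Omega R}$. The next section turns this count into a pair of priors.

## 4 Sample Complexity Lower Bounds

Assume $\Omega\ge\pi$. Let $\mathcal H$ be the space of real $L^2(\mathbb R^2)$ functions with spectrum in $\{|\xi|\le\Omega\}$, and let $P_\Omega$ be the orthogonal projection onto it. Write $Af=f|_\Lambda$, and let $B_r$ be the centred disc of radius $r$. Cauchy–Schwarz and Parseval's identity give, for $f\in\mathcal H$,
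$$|f(u)|^2\le\frac{\Omega^2}{4\pi}\|f\|^2,\qquad\|Af\|_{\ell^2}\le(1+\Omega/\pi)\|f\|\le\Omega\|f\|.\tag{7}$$

**Two Nearly Indistinguishable Priors.** Suppose the sensor almost misses a fixed proportion of the directions in a space of images. The proportion of order-$k$ tensors that it sees is then exponentially small in $k$, which leaves room for an invariant tensor that it misses.

**Lemma 4.1.** *Let $V\subset\mathcal H$ be a rotation-invariant subspace that is isomorphic, as a representation of the rotation group, to the polynomials of degree at most $D$ in two variables. Put $v=\dim V=(D+1)(D+2)/2$. Assume:*

*(a) $\|Af\|\le\varepsilon\|f\|$ on a subspace $V_0\subset V$ of codimension at most $n$;*

*(b) $k\ge2$, $D\ge3k$ and $(v/(n+k))^k\ge6kD$;*

*(c) $\|f\|_{L^2(B_r)}\ge\kappa\|f\|$ on $V$.*

*Then there is $z\in B_r^k$ such that, for all $N$,*
$$\mathcal R_N(z)\ge\Big(\frac\kappa r\Big)^{2k}\Big(\frac\sigma{kD\Omega}\Big)^{Ck}\min\Big\{1,\frac1{N\varepsilon^2}\Big\}.\tag{8}$$
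*The bound already holds for two priors under each of which $\|x\|$ is independent of $x/\|x\|$.*

*Proof. Step 1: an invariant tensor.* Homogenization identifies polynomials of degree at most $D$ in two variables with forms of degree $D$ in three variables. The action of planar rotations on the symmetric tensors $\mathrm{Sym}^kV$ therefore extends to $SO(3)$. Each irreducible component has dimension at most $2kD+1$ and contains a line fixed by planar rotations. So the invariant tensors make up at least a fraction $1/(3kD)$ of the dimension of $\mathrm{Sym}^kV$.

Let $\Pi$ be the orthogonal projection of $V$ onto $V_0^\perp$. We impose two linear conditions on $G\in\mathrm{Sym}^kV$: that $\Pi^{\otimes k}G=0$, and that $G$ is traceless. As fractions of $\dim\mathrm{Sym}^kV$, their codimensions are at most
$$\Big(\frac{n+k}v\Big)^k\le\frac1{6kD}\qquad\text{and}\qquad\frac{\dim\mathrm{Sym}^{k-2}V}{\dim\mathrm{Sym}^kV}\le\frac{k^2}{v^2}<\frac1{6kD}.$$
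Hence some invariant $G$ of norm one satisfies both.

Put $\tilde A=A|_V/\Omega$. Then $\|\tilde A\|\le1$ and $\|\tilde A-\tilde A\Pi\|\le\varepsilon$. Replacing one tensor factor at a time gives
$$\|\tilde A^{\otimes k}G\|\le k\varepsilon.\tag{9}$$
Viewed as a function of $k$ points, $G$ satisfies $\|G\|_{L^2(B_r^k)}\ge\kappa^k$ by (c). Choose $z\in B_r^k$ with $|G(z)|\ge(\kappa/2r)^k$.

*Step 2: the priors.* Let $\gamma$ be the standard Gaussian density on $V$, and let $g(f)=\langle G,f^{\otimes k}\rangle$. For $0<\alpha\le1/2$, draw $f$ from
$$p_\pm(f)=\big(1\pm\alpha\,g(f/\|f\|)\big)\gamma(f),$$
and set $x=f/\Omega$. Since $G$ is traceless, $g$ is harmonic and has mean zero on the unit sphere, where also $|g|\le1$. Thus $p_\pm$ are probability densities with independent norm and direction. They satisfy (A1) and (A2) by construction, and (A3) follows from (7) and $p_\pm\le\frac32\gamma$.

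Define
$$\psi(f)=\frac{2^{-k/2}\gamma(f)}{\Gamma(k/2)}\int_0^\infty\mu^{k/2-1}(1+\mu)^{-k}e^{-\mu\|f\|^2/2}\,d\mu,$$
where $\Gamma(\cdot)$ now denotes the gamma function. Because $g$ is harmonic and homogeneous, $g(-\partial)e^{-a\|f\|^2/2}=a^kg(f)e^{-a\|f\|^2/2}$. Consequently $p_+-p_-=2\alpha\,g(-\partial)\psi$. Beta integrals give
$$\psi\le\frac{2^{-k/2}\Gamma(k/2)}{\Gamma(k)}\gamma\le\gamma,\qquad\int\psi=\frac{2^{-k/2}\Gamma((v+k)/2)}{\Gamma(v/2+k)}\ge(v+2k)^{-k/2}.$$
Integrating by parts $k$ times,
$$\Delta:=|F_{p_+}(z)-F_{p_-}(z)|=2\alpha\,k!\,\Omega^{-k}|G(z)|\int\psi\ \ge\ 2\alpha\Big(\frac{\kappa}{2r\Omega\sqrt{v+2k}}\Big)^k.\tag{10}$$

*Step 3: the measurements.* The projection of a mosaic onto the finite-dimensional space $AV$ is a sufficient statistic. Let $q_\pm$ be its densities, let $\varphi$ be the noise density on $AV$, and let $h$ be the polynomial associated with the tensor $\tilde A^{\otimes k}G$. Integration by parts, and the bound $p_-\ge\psi/2$, give
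$$(q_+-q_-)(y)=2\alpha\int[h(-\partial)\varphi](y-\tilde Af)\,\psi(f)\,df,\qquad q_-(y)\ge\frac12\int\varphi(y-\tilde Af)\,\psi(f)\,df.$$
By Cauchy–Schwarz, the orthogonality of Hermite polynomials and (9),
$$\chi^2(q_+\|q_-)\le8\alpha^2\int\frac{(h(-\partial)\varphi)^2}\varphi=\frac{8\alpha^2k!}{\sigma^{2k}}\|\tilde A^{\otimes k}G\|^2\le\frac{8\alpha^2k!\,k^2\varepsilon^2}{\sigma^{2k}}.\tag{11}$$
Take $\alpha=\min\{1/2,\ \sigma^k/(4k\varepsilon\sqrt{k!N})\}$. The two laws of $N$ mosaics then have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. Le Cam's two-point bound (Tsybakov, 2009) gives $\mathcal R_N(z)\ge\Delta^2/16$, and (8) follows from (10). ∎

**Spaces of Test Images.** Given $D$ and $\omega>0$, define
$$H_m=\big\{P(u)e^{-\omega^2|u|^2/(4D)}:\ \deg P\le m\big\}.$$

**Lemma 4.2.** *Let $h\in H_m$, $t>0$, and let $j\ge1$ be an integer. The fraction of $\|h\|^2$ carried by $\{|u|>2Dt/\omega\}$, and the fraction carried by the frequencies $\{|\xi|>\omega t\}$, are each at most*
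$$\Big(\frac{m+j}{Dt^2}\Big)^j.\tag{12}$$
*If $j<D$, then also, with $H_D$ complexified,*
$$\operatorname{dist}\big(e^{\pm i\pi u_1}h,H_D\big)^2\le\Big(\frac{(\sqrt m+\pi\sqrt D/\omega)^2}{D-j}\Big)^j\|h\|^2.\tag{13}$$

*Proof.* Use the variable $w=\omega u/\sqrt{2D}$, in which $H_m$ is spanned by the Hermite functions of degree at most $m$. On this space $-\nabla^2+|w|^2\le2(m+1)$, so $\sum_i\|w_ih\|^2\le2(m+1)\|h\|^2$. Since $w_ih\in H_{m+1}$, iteration gives $\||w|^jh\|^2\le(2(m+j))^j\|h\|^2$. Markov's inequality gives the spatial bound. In this variable the Fourier transform preserves the complexification of $H_m$, which gives the frequency bound.

Let $a_i=(w_i+\partial_i)/\sqrt2$. The operator $\mathsf N=\sum_ia_i^*a_i$ multiplies each Hermite function by its degree. For any Schwartz function $f$,
$$\sum_{i_1,\dots,i_j}\|a_{i_1}\cdots a_{i_j}f\|^2=\langle f,\mathsf N(\mathsf N-1)\cdots(\mathsf N-j+1)f\rangle\ge(D-j)^j\operatorname{dist}(f,H_D)^2.$$
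Conjugation by $e^{\pm i\pi u_1}$ adds the scalar $\pm i\pi\sqrt D/\omega$ to $a_1$. The resulting pair of operators maps $H_m$ into $H_m\oplus H_m$ with norm at most $\sqrt m+\pi\sqrt D/\omega$. Applying it $j$ times proves (13). ∎

In each case below we take $V=P_\Omega H_D$. The projection commutes with rotations and will change elements of $H_D$ by an exponentially small relative amount. It is then injective on $H_D$, so $V$ has the form required by Lemma 4.1. We will also have $\omega\ge\pi$. Thus (12), with $t=3$ and $m=j=D$, gives condition (c) with $r=2D$ and $\kappa=1/2$ once $D$ is large.

*Proof of Theorem 3.1(iii).* Constants in this proof may depend on $\Omega$ and $\sigma$. Fix $\omega\in(\pi,\Omega)$ and put $\omega'=\min\{1,\Omega-\pi\}$. Choose $\zeta\in(0,1)$ so small that
$$\frac{(1+\zeta)\omega^2}{\Omega^2}<1,\qquad\frac{2\zeta\omega^2}{\omega'^2}<1,\qquad\frac{(\sqrt\zeta+\pi/\omega)^2}{1-\zeta}<1.$$
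Let $m=\lfloor\zeta D\rfloor$ and apply Lemma 4.2 with $j=m$. For large $D$, the following hold up to relative error $e^{-cD}$:

- $P_\Omega$ fixes $H_D$;
- $P_{\omega'}$ fixes $H_m$;
- multiplication by $e^{\pm i\pi u_1}$ maps $H_m$ into $H_D$.

Let $b_1$ be the first coordinate of a point of $\Lambda$, and consider the functions
$$\phi(u)=\sin\big(\pi(u_1-b_1)\big)\,(P_{\omega'}h)(u),\qquad h\in H_m.$$
They belong to $\mathcal H$ and vanish on $\Lambda$. The two shifted spectra are disjoint, so $\|\phi\|^2=\|P_{\omega'}h\|^2/2$. Each $\phi$ is within $Ce^{-cD}\|\phi\|$ of $H_D$. Since $P_\Omega\phi=\phi$, it is at least as close to $V$.

Let $V_0$ consist of the orthogonal projections of these functions onto $V$. For large $D$ we have $\dim V_0=\dim H_m\ge\zeta^2v/2$. By (7), condition (a) holds with $n\le(1-\zeta^2/2)v$ and $\varepsilon=e^{-cD}$, after decreasing $c$.

Choose $1<\lambda<\lambda_0<(1-\zeta^2/4)^{-1}$ and $D=\lceil\lambda_0^k\rceil$. For large $k$ we have $n+k\le(1-\zeta^2/4)v$, so (b) holds. Then (8) gives
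$$\mathcal R_N\ge e^{-Ck^2}\min\{1,e^{2cD}/N\},$$
which implies (iii). ∎

*Proof of Theorem 3.1(iv) and (v).* Let $t\ge3$, with $\Omega/t^2$ larger than a suitable absolute constant, and set
$$\omega=\frac\Omega t,\qquad D=\Big\lfloor\Big(\frac\Omega{32t^2}\Big)^{2k}\Big\rfloor,\qquad j=\Big\lceil\frac{Dt^2}9\Big\rceil,\qquad\rho=\frac{2Dt^2}\Omega.$$
Then $D\ge3k$, $\rho\ge k$ and $(D+j)/(Dt^2)\le1/4$. By (12), $P_\Omega$ changes elements of $H_D$ by relative error at most $2^{-j}$, and each $f\in V$ has norm at most $4\cdot2^{-j}\|f\|$ outside $B_\rho$.

Let $V_0$ consist of the functions in $V$ that vanish on $\Lambda\cap B_{\rho+1}$. Its codimension $n$ satisfies $n+k\le16\rho^2$. Therefore
$$\Big(\frac v{n+k}\Big)^k\ge\Big(\frac{\Omega^2}{128t^4}\Big)^k\ge8^kD\ge6kD,$$
which is (b).

On the unit square $Q_s$ centred at $s$, Agmon's inequality gives $|f(s)|^2\le C\|f\|_{L^2(Q_s)}\|f\|_{W^{2,2}(Q_s)}$. Sum this over the lattice points outside $B_{\rho+1}$, and use Cauchy–Schwarz and $\|f\|_{W^{2,2}}\le C\Omega^2\|f\|$. This proves (a) with $\varepsilon^2=C\Omega^22^{-j}$.

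For (iv), take $t=3$, so that $j=D$, and assume $\Omega\ge1/\sigma$. Then (8) gives $\mathcal R_N\ge\Omega^{-Ck^2}\min\{1,2^D/N\}$. For large $\Omega$ we have $\Omega^{Ck^2}\le2^{D/2}$ for all $k\ge2$, and (iv) follows.

For (v), take $t^2=C_k\log\Omega$ and $r=1$. For large $\Omega$ we have $D\ge\Omega^2$. Let $h=Pe^{-\omega^2|u|^2/(4D)}\in H_D$. On $B_1$ the Gaussian factor is at least $1/2$, and $|P|\le\|P\|_{L^2(B_1)}$ on a subset of area at least $2$. By (12) and the Remez inequality,
$$\|h\|\le2\|h\|_{L^2(B_{2D})}\le8D\sup_{B_{2D}}|P|\le D^{CD}\|h\|_{L^2(B_1)}.$$
Now $\log D\le2k\log\Omega$ and $j\ge C_kD(\log\Omega)/9$. If $C_k$ is large, the projection error $2^{-j}$ is below $D^{-CD}/2$, so (c) holds with $\kappa=D^{-CD}/2$. After enlarging $C_k$, (8) gives $N\mathcal R_N(z)\ge2^{j/2}$ whenever $N\ge\varepsilon^{-2}$. Finally, $j\ge c_k\Omega^{2k}(\log\Omega)^{1-2k}$. ∎

**Posterior Sampling.** The same pair of priors defeats any learned sampler.

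**Corollary 4.3.** *Fix $\Omega>\pi$, $\sigma$ and $\sigma_{\min}\in[0,1]$, and let $\lambda$ be as in Theorem 3.1(iii). For all large $k$ there are two priors in $\mathcal P(\Omega)$ and a patch $\mathbf x$ of $k$ points with the following property. Any sampler for $\mathbf x+\sigma_{\min}\boldsymbol\eta'$ given a test mosaic, trained on $N\le\exp(\lambda^k)$ mosaics, has mean total variation error at least $e^{-Ck^2}$ under one of them. In contrast, $e^{Ck^2}$ clean images distinguish the two priors with probability at least $0.99$. Here $C$ depends on $\Omega$ and $\sigma$.*

*Proof.* Use the priors from the proof of (iii), with $\alpha=1/2$. The product of the $k$ patch entries, with or without the added noise, has second moment at most $(Ck)^k$. Its two means differ by $\Delta\ge e^{-Ck^2}$. Chebyshev's inequality gives the claim about clean images. By Cauchy–Schwarz, the two laws of the noisy patch are at total variation distance at least $\Delta^2/(Ck)^k$.

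By (11), the two laws of all $N+1$ mosaics are within $e^{-cD}$ in total variation, and hence so are the two laws of the sampler's output. Under each prior, the distance from the output law to the law of the noisy patch is at most the sampler's mean error. The triangle inequality completes the proof. ∎

## 5 Extension to General Masks and Unbounded Spectra

**General Masks.** If the prior is also translation-invariant, the sensor need not be periodic. The argument is related to work on configurations in sets of positive density (Furstenberg et al., 1990; Ziegler, 2006), but needs only a second-moment estimate.

**Theorem 5.1.** *Let $k\ge2$, $\Omega\ge1$, and let $\mathcal M\subset\mathbb Z^2$ have positive upper density. Let $S$ be the set of $k$-tuples of distinct points of $\mathcal M$. Then (1) and (2) hold, with a finite constant $\Gamma$ depending on $k,\Omega,\mathcal M$, for all $F\in\mathcal B_k(\Omega)$ that are invariant under simultaneous translations. Hence, for translation-invariant priors in $\mathcal P(\Omega)$, every $F_p(z)$ has an unbiased estimator with risk $O(1/N)$ that uses only the pixels in $\mathcal M$.*

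*Proof.* Only Lemma 3.3 needs to be replaced. Given $\delta\in(0,1]$, we show that for large $R$, half of every ball of radius $R$ lies within $\delta$ of the images of $S$ under rigid motions of the plane.

Let $f(u)=(1-\sqrt k\operatorname{dist}(u,\mathcal M)/\delta)_+$. By the Arzelà–Ascoli theorem, its translates have compact closure in the topology of locally uniform convergence. Average the translates over growing squares on which $\mathcal M$ has density bounded below, and pass to a weak limit. This gives a translation-invariant law on the closure with positive mean at the origin. Some ergodic component also has positive mean $\rho$.

Draw $\phi$ from that component and, independently, a uniform angle $\theta$. Put $\Phi(u)=\phi(T_\theta u)$. This field has mean $\rho$ and covariance
$$\Sigma(u)=\int J_0(|u||\xi|)\,\nu(d\xi),$$
where $J_0$ is the Bessel function and $\nu$ is the spectral measure of $\phi-\rho$. Ergodicity gives $\nu(\{0\})=0$, so $\Sigma(u)\to0$ as $|u|\to\infty$.

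Let $W$ be any random variable with $|W|\le1$, and let $Q$ be a square. Introducing an independent copy of $(W,\Phi)$ and applying Cauchy–Schwarz gives
$$\operatorname*{avg}_{u\in Q}\big(\mathbb E[W(\Phi(u)-\rho)]\big)^2\le\Big(\operatorname*{avg}_{u,u'\in Q}\Sigma(u-u')^2\Big)^{1/2}.$$
The right side depends only on the side length of $Q$, and tends to zero as it grows. Apply this with $W=\prod_{l<j}\Phi(w_l)$ for $j=2,\dots,k$. It follows that $g(w)=\mathbb E\prod_j\Phi(w_j)$ approaches $\rho^k$ in mean square on large cubes, uniformly in their position. Thus $g>0$ on three quarters of every sufficiently large ball.

If $g(w)>0$, then $\prod_j\phi(T_\theta w_j)>0$ for some $\phi$ and $\theta$. Approximating $\phi$ by a translate of $f$, we find a rigid motion that takes each $w_j$ within $\delta/\sqrt k$ of $\mathcal M$. Repeated pixels are excluded as in Lemma 3.3. Lemma 3.4, the duality argument and the estimator (5) now apply unchanged. ∎

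**Unbounded Spectra.** We return to the lattice. The exponent $2k$ determines how far the band limit can be relaxed.

**Corollary 5.2.** *Fix $k\ge2$, $\sigma$ and $\beta>0$. Replace (A2) by the requirement that, for every $\Omega\ge1$, the function $F_p$ lies within $e^{-\Omega^\beta}$ of $\mathcal B_k(\Omega)$ in the uniform norm. If $\beta>2k$, then $\mathcal R_N\le N^{-1+o(1)}$. If $\beta<2k$, then $\mathcal R_N\ge N^{-o(1)}$, so no polynomial rate is possible.*

*Proof.* If $\beta>2k$, use (5) with $\Omega=(\log N)^{1/\beta}$. Then $\|a\|_1=N^{o(1)}$, the bias is at most $(1+\|a\|_1)/N$, and the variance is at most $N^{-1+o(1)}$.

If $\beta<2k$, take the two priors from the proof of (iv), with $\Omega=C_k(\log N)^{1/(2k)}$ and $C_k$ large. They force risk at least $\Omega^{-Ck^2}$. Mix each with the zero image, giving the original prior weight $e^{-\Omega^\beta}/(3k!)$. The new correlations belong to $\mathcal B_k(\Omega)$ and are bounded by $e^{-\Omega^\beta}$, so the mixtures lie in the class. By convexity, mixing does not increase the divergence between the measurement laws. Le Cam's bound therefore gives risk at least $\Omega^{-Ck^2}e^{-2\Omega^\beta}/(3k!)^2=N^{-o(1)}$. ∎

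## 6 Conclusion

For rotation-invariant, band-limited, sub-Gaussian images, one noisy lattice sensor yields unbiased estimates of all correlations at the parametric rate. The worst-case variance factor is $\exp(\Theta(\Omega^{2k}))$ for fixed order $k\ge2$ and large bandwidth, and it is doubly exponential in $k$ as soon as there is aliasing. These lower bounds do not conflict with good results on particular datasets. They show that an efficient guarantee must use more than rotation invariance and the independence of energy and shape.

Several questions remain open. Our bounds on $\log(N\mathcal R_N)$ differ by a factor $k^{O(k)}$ as $k$ grows, and we have no matching lower bound at $\Omega=\pi$. We do not know whether the rate in Corollary 3.5 is optimal. The weights in (2) come from duality, and we make no claim that they can be computed efficiently.
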